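\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{\bf Locally optimal lattices and asymptotically optimal quantization schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that quadratic lattice quantization has no bad local minima in high dimension: the normalized second moments of all locally optimal lattices in $\R^d$ tend uniformly to the optimal value $1/(2\pi e)$ as $d\to\infty$. This was known for globally optimal and for random lattices, and it fails for stationary ones. The proof rests on a property shared by all lattices: at a typical boundary point of the Voronoi cell, the two competing error vectors have an asymptotically nonnegative inner product. As an application we consider Gaussian vectors in Hilbert space whose covariance eigenvalues vary regularly with index less than $-1$. Any choice of locally optimal lattices, randomly shifted and placed in the Karhunen-Lo\`eve basis, yields asymptotically optimal $n$-quantizers described by $O((\log n)^2)$ real parameters.
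\end{abstract}

\bigskip
\noindent{\em MSC: 60G15, 94A29, 11H31, 52A23.}

\section{Introduction}

A quantization scheme replaces a random vector, for instance the path of a stochastic process, by the nearest element of a finite codebook. Let $H$ be a separable Hilbert space with norm $\|\cdot\|$ and let $X$ be an $H$-valued random vector with $\E\|X\|^2<\infty$. The error of a finite set $\alpha\subset H$ and the minimal error at level $n$ are
\[
e(X,\alpha):=\Big(\E\min_{a\in\alpha}\|X-a\|^2\Big)^{1/2},\qquad
e_n(X):=\inf\{e(X,\alpha):\card(\alpha)\le n\}.
\]
We write $a_n\sim b_n$ if $a_n/b_n\to1$. Codebooks $\alpha_n$ with at most $n$ elements are called asymptotically optimal if $e(X,\alpha_n)\sim e_n(X)$.

Let $X$ be centered Gaussian with infinite dimensional support. Denote by $\lambda_1\ge\lambda_2\ge\dots>0$ the nonzero eigenvalues of its covariance operator and by $u_1,u_2,\dots$ corresponding orthonormal eigenvectors. The benchmark for every scheme is the following formula of Luschgy and Pag\`es.

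\begin{Thm}[\cite{LP04}]\label{thm:LP}
Assume $\lambda_j\sim\varphi(j)$, where $\varphi$ is decreasing and regularly varying at infinity with index $-b<-1$. Then
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac{b}{b-1}\,\log n\;\varphi(\log n)\quad\text{as }n\to\infty .
\]
\end{Thm}

Luschgy, Pag\`es and Wilbertz \cite{LPW} attain this constant with products of \emph{globally} optimal quantizers for blocks of coordinates, where the block length must tend to infinity. Their numerical procedures are local descent methods, which come with no guarantee of global optimality, and they point out that stationary blocks need not give an asymptotically optimal scheme. Their simplest design, a rectangular grid, is easy to compute and to store but misses the constant. This raises the question whether there is a small family of codebooks in which \emph{every} local minimum is good enough.

We show that linear images of the rectangular grid form such a family. Let $L=M\Z^d$ with $M$ invertible, let $|\cdot|$ be the Euclidean norm, and let
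\[
V:=\{x\in\R^d:|x|\le|x-a|\text{ for all }a\in L\}
\]
be the Voronoi cell of the lattice $L$. For $U$ uniformly distributed on $V$ put
\begin{equation}\label{defG}
\Sigma(L):=\E\,UU^{\top},\qquad D(L):=\E|U|^2,\qquad G(L):=\frac{D(L)}{d\,\vol(V)^{2/d}} .
\end{equation}
The scale invariant quantity $G(L)$ is the normalized second moment. Since the normal distribution maximizes entropy for given second moment, $G(L)\ge1/(2\pi e)$. We call $L$ \emph{locally optimal} if $M$ is a local minimizer of $M\mapsto G(M\Z^d)$, and \emph{white} if $\Sigma(L)$ is a multiple of the identity. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{main}
\lim_{d\to\infty}\ \sup\{G(L):L\subset\R^d\text{ locally optimal}\}=\frac1{2\pi e}.
\end{equation}
The right hand side is also the limit of the normalized Zador constant, which governs arbitrary codebooks (see \cite{GL}).

For globally optimal lattices the limit \eqref{main} is due to Poltyrev and to Zamir and Feder \cite{ZF1}, who also showed that such lattices are white. Random lattices have the same limit; see Ordentlich \cite{Or} for a sharp estimate. Agrell and Allen \cite{AA} proved that locally optimal lattices are white and that a product lattice can be improved by a shear. Whiteness is the stationarity condition of the problem, and it is not sufficient for \eqref{main}: the lattices $\Z^d$, $A_d$, $D_d$ and their duals are white, and their normalized second moments tend to $1/12$ (see \cite{CS}). Local minima were determined for $d=3$ by Barnes and Sloane \cite{BS}, and they have been computed by stochastic gradient descent in moderate dimensions \cite{APA}. We are not aware of an earlier result giving their asymptotic value. The analogue of \eqref{main} fails for lattice packing and covering, where $A_d$ and $A_d^*$, respectively, are locally optimal in every dimension and far from optimal for large $d$ (see \cite{CS}).

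The paper is organized as follows. Section~2 contains the proof of \eqref{main}. Its main ingredient is Proposition~\ref{pro:pos}, an inequality valid for all lattices. In Section~3 we turn arbitrary locally optimal lattices into asymptotically optimal functional quantizers in the situation of Theorem~\ref{thm:LP}, and we specify them for Brownian motion and Riemann-Liouville processes. Throughout, local optimality refers to the matrix $M$. We make no assertion about local minima among unstructured codebooks, and we obtain no useful rate in \eqref{main}.

\section{Asymptotic optimality of locally optimal lattices}

Let $d\ge2$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $Z$ denotes a standard normal vector in $\R^d$. Besides the entropy power inequality, the Gaussian Poincar\'e inequality and Brunn-Minkowski theory, we use the following results.

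\begin{itemize}
\item[(A)] If $\ell$ is a function of $Z$ with at most $N$ values, then on an enlarged probability space there is a standard normal $Z'$, independent of $\ell$, with $\E|Z-Z'|^2\le2\log N$. This is Talagrand's transportation inequality \cite{Ta96}, applied to each conditional law of $Z$ given $\ell$.

\item[(B)] Every finite set $\alpha\subset\R^d$ has subsets $\alpha^{(k)}$, $k\ge0$, with $\card(\alpha^{(k)})\le2^{2^k}$ and
\[
\max_{a\in\alpha}\sum_{k\ge0}2^{k/2}\dist(a,\alpha^{(k)})\le C\,\E\max_{a\in\alpha}\ip Za .
\]
This is the majorizing measure theorem \cite{Ta14}.

\item[(C)] Let $\eta$ be a random vector in $\R^m$ with log-concave density $f$ and covariance $\Sigma$. Then $\E|\eta|^4\le C(\E|\eta|^2)^2$ (Borell's lemma). For locally Lipschitz $g$ one has $\Var g(\eta)\le C(\tr\Sigma^2)^{1/2}\,\E|\nabla g(\eta)|^2$ (Lee and Vempala \cite{LV}). Moreover $\sup f\le C^m(\det\Sigma)^{-1/2}$ (the slicing theorem of Klartag and Lehec \cite{KL}).

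\item[(D)] For every symmetric convex body $V\subset\R^d$ there is a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, $V$ is covered by at most $e^{Cd/t}$ translates of $t\mathcal E$ and $\mathcal E$ is covered by at most $e^{Cd/t}$ translates of $tV$ (Pisier \cite[Chapter~7]{Pi}).
\end{itemize}

Fix a lattice $L$ and write $\Sigma,D,G$ for the quantities \eqref{defG}. Each facet of $V$ has the form $\Gamma_v=V\cap(V+v)$ with $v\in L$, and it lies in the hyperplane $\ip xv=|v|^2/2$. Write $U=rY$ with $r\in[0,1]$ and $Y\in\partial V$. Then $r$ and $Y$ are independent, $r^d$ is uniform on $[0,1]$, and on $\Gamma_v$ the law of $Y$ has the density
\begin{equation}\label{cone}
\frac{|v|}{2d\vol(V)}
\end{equation}
with respect to surface measure. Inside expectations, $v$ will denote the almost surely unique lattice vector with $Y\in\Gamma_v$, and we put
\[
Y':=Y-v .
\]
Thus $Y$ and $Y'$ are the two error vectors at a boundary point. Since $\Gamma_v-v=\Gamma_{-v}$,
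\begin{equation}\label{sym}
(Y',-v)\stackrel d=(Y,v),\qquad |Y'|=|Y|,\qquad \E|Y|^p=\frac{d+p}{d}\,\E|U|^p\quad(p>0).
\end{equation}
Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with trace zero, equipped with the inner product $\tr(AA')$. For $A\in\mathcal S$ set
\[
\mathcal H(A):=\tr(A^2\Sigma)-\frac d2\,\E\frac{\ip{Av}{Y+Y'}^2}{|v|^2}.
\]

\begin{Lem}\label{lem:var}
For every $A\in\mathcal S$,
\begin{equation}\label{taylor}
D(e^{tA/2}L)\le D+t\tr(A\Sigma)+\frac{t^2}2\mathcal H(A)+o(t^2)\quad\text{as }t\to0 .
\end{equation}
For every orthonormal basis $(A_i)$ of $\mathcal S$,
\begin{equation}\label{trace}
\sum_i\mathcal H(A_i)=-\frac{d+2}{2d}\,D-\frac d2\,\E\ip Y{Y'} .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Put $Q_t(x):=\ip x{e^{tA}x}$. The set $e^{tA/2}V$ is a fundamental domain of $e^{tA/2}L$, so
\[
D(e^{tA/2}L)=\E\,Q_t(U)-\E\max_{a\in L}\big(Q_t(U)-Q_t(U-a)\big).
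\]
The first term equals $D+t\tr(A\Sigma)+\frac{t^2}2\tr(A^2\Sigma)+O(t^3)$, and the maximum is nonnegative. Fix $s_0>0$ and a compact subset of the relative interior of each facet $\Gamma_v$. For small $t$, the points $x=y-|t|s\,v/|v|$, with $y$ in this compact set and $0\le s\le s_0$, form disjoint subsets of $V$, one for each facet. On them, uniformly,
\[
Q_t(x)-Q_t(x-v)=t\ip{Av}{2y-v}-2|t|s|v|+O(t^2).
\]
Integrate the positive part, let $t\to0$ from one side, and then let $s_0$ and the compact sets increase. The lower limit of $t^{-2}\,\E\max_a(Q_t(U)-Q_t(U-a))$ is therefore at least
\[
\frac1{\vol(V)}\sum_v\int_{\Gamma_v}\frac{\big((\pm\ip{Av}{2y-v})^+\big)^2}{4|v|}\,dy
=\frac d4\,\E\frac{\ip{Av}{Y+Y'}^2}{|v|^2}.
\]
Here we used \eqref{cone} and the fact that the symmetry in \eqref{sym} reverses the sign of $\ip{Av}{Y+Y'}$. This proves \eqref{taylor}.

We have $\dim\mathcal S=(d+2)(d-1)/2$, and by orthogonal invariance $\sum_iA_i^2=d^{-1}\dim(\mathcal S)I$. As $v$ is orthogonal to $Y+Y'$, the symmetric part of $v(Y+Y')^\top$ belongs to $\mathcal S$. Hence
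\[
\sum_i\frac{\ip{A_iv}{Y+Y'}^2}{|v|^2}=\frac12|Y+Y'|^2=|Y|^2+\ip Y{Y'} .
\]
Now \eqref{trace} follows from $\E|Y|^2=(d+2)D/d$. \hfill$\Box$

\bigskip
The matrices $e^{tA/2}$ have determinant one. If $L$ is locally optimal, Lemma~\ref{lem:var} thus gives $\tr(A\Sigma)=0$ and $\mathcal H(A)\ge0$ for all $A\in\mathcal S$. So $L$ is white, as shown in \cite{AA}, and
\begin{equation}\label{obtuse}
\E\ip Y{Y'}<0 .
\end{equation}
Locally optimal lattices exist in every dimension, because $G$ attains its infimum by Mahler's compactness theorem. We can now state the main result.

\begin{Thm}\label{thm:main}
{\rm(a)} For every $\varepsilon>0$ there is $d_0$ such that every locally optimal lattice $L$ of dimension $d\ge d_0$ satisfies
\[
1\le2\pi e\,G(L)\le1+\varepsilon .
\]
{\rm(b)} More generally, for $\varepsilon>0$ and $\kappa\ge1$ there are $\delta>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $\Sigma(L)$ have condition number at most $\kappa$, and let $2\pi e\,G(L)\ge1+\varepsilon$. Then there are $A\in\mathcal S$ with $\tr A^2=d$ and $t_0=t_0(L)>0$ such that
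\[
G(e^{tA/2}L)\le(1-\delta t^2)\,G(L),\qquad 0\le t\le t_0 .
\]
\end{Thm}

By \eqref{obtuse}, local optimality requires $Y$ and $Y'$ to form an obtuse angle on average. The key to the proof is that no lattice of high dimension can do so by a definite margin. We write $x^-:=\max(-x,0)$.

\begin{Pro}\label{pro:pos}
There is a sequence $\varepsilon_d\to0$ such that every lattice $L\subset\R^d$ satisfies
\[
\E\,\ip Y{Y'}^-\le\varepsilon_d\,D(L).
\]
\end{Pro}

This resembles Talagrand's positivity principle for overlaps in spin glasses \cite{Ta11}. That principle is obtained after a random perturbation of the model. We cannot perturb $L$ without losing \eqref{obtuse}, and we argue differently. Reflect the nearest lattice point of $x$ through $x$, and project the image onto the convex hull of the almost nearest lattice points. When $x$ crosses a facet at an obtuse angle, the projection jumps backwards. Many such jumps would make it negatively correlated with a small Gaussian displacement of $x$. After a discretization of the projection, (A) rules this out.

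\bigskip
\noindent{\bf Proof.}
Scale $L$ so that $D=1$. Then $\E|U|^4$, $\E|Y|^4$ and $\E|v|^4$ are at most $C$, by (C), \eqref{sym} and $|v|\le2|Y|$. Fix an integer $N\ge2$ and put $\gamma:=N^{-2}4^{-N}$, so that
\begin{equation}\label{gamma}
2^{N/2}\gamma^{1/4}=N^{-1/2}.
\end{equation}
We show that $\E\ip Y{Y'}^-\le CN^{-1/4}$ whenever $d\ge\gamma^{-2}(2/\gamma^2)^{2/\gamma}$.

\medskip
\noindent{\sc Step 1} (Choice of a scale).
Let $\pi_L$ be the nearest neighbour projection onto $L$, which is defined almost everywhere. It is the gradient of the convex function
\begin{equation}\label{defF}
F(x):=\max_{a\in L}\Big(\ip xa-\frac{|a|^2}2\Big)=\frac{|x|^2}2-\frac{\dist(x,L)^2}2 .
\end{equation}
Let $F^*$ be the Legendre transform of $F$, which is finite, and put
\[
S_x(p):=d\,\big(F(x)+F^*(p)-\ip xp\big)\ge0 .
\]
The function $S_x$ is convex. For $a\in L$ we have $S_{x+a}(p+a)=S_x(p)$ and $S_x(a)=\frac d2(|x-a|^2-\dist(x,L)^2)$. In particular $S_x(\pi_L(x))=0$. For $s>0$ let $P_s(x,y)$ be the minimizer of
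\[
p\mapsto J_s(x,y;p):=\frac12|p-y|^2+\frac1sS_x(p).
\]
By strong convexity,
\begin{equation}\label{strong}
\frac12|p-P_s(x,y)|^2\le J_s(x,y;p)-\min J_s(x,y;\cdot).
\end{equation}
The function $m(s):=\E\min J_s(U,2U;\cdot)$ is nonincreasing, and the choice $p=0$ shows that $0\le m\le2$. Let $T_i:=\gamma^{-1}(2/\gamma^2)^i$ for $0\le i<2/\gamma$. The intervals $[\gamma T_i,2T_i/\gamma]$ are adjacent. Hence one of the $T_i$, which we call $T$, satisfies
\begin{equation}\label{plateau}
m(\gamma T)-m(2T/\gamma)\le\gamma,\qquad 1/\gamma\le T\le\gamma d .
\end{equation}
From now on $s:=T/\gamma$ and $\tau:=\sqrt T/d$. Let $Z$ be independent of $U$ and put
\[
U_j:=U+j\tau Z\quad(j=-1,1,2),\qquad \hat U:=\pi_L(U_1).
\]
Each $U_j-\pi_L(U_j)$ is uniform on $V$ and independent of $Z$. Also $\E|\tau Z|^2=T/d\le\gamma$. The second differences
\[
R:=d\,\big(F(U)+F(U_2)-2F(U_1)\big),\qquad R':=d\,\big(F(U_1)+F(U_{-1})-2F(U)\big)
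\]
are nonnegative, and \eqref{defF} gives $\E R=\E R'=d\,\E|\tau Z|^2=T$. Since $S_U+S_{U_2}-2S_{U_1}=R$ identically in $p$, and similarly for $R'$,
\begin{equation}\label{transfer}
S_U\le2S_{U_1}+R,\qquad S_{U_1}\le2S_U+R' .
\end{equation}
In particular $S_U(\hat U)\le R$.

\medskip
\noindent{\sc Step 2} (The projected mirror point).
Put $y:=2U_1-\hat U$ and
\[
\xi:=P_{\gamma T}(U_1,y),\qquad p_x(a):=P_s(x,2x-a)\quad(x\in\R^d,\ a\in L).
\]
We claim that
\begin{equation}\label{xi}
\E\,S_{U_1}(\xi)\le2\gamma T,\qquad \E|\xi-p_U(\hat U)|^2\le C\gamma .
\end{equation}
By translation invariance, $\E\min J_{s'}(U_1,y;\cdot)=m(s')$ for every $s'>0$. This gives the first bound. Let $\xi':=P_s(U,y)$. By \eqref{transfer} and $2/s\le1/(\gamma T)$,
\[
J_{2s}(U_1,y;\xi')\le J_s(U,y;\xi')+\frac{R'}{2s}\le J_s(U,y;\xi)+\frac{R'}{2s}
\le J_{\gamma T}(U_1,y;\xi)+\frac Rs+\frac{R'}{2s}.
\]
The right hand side also dominates $J_{2s}(U_1,y;\xi)$, and by \eqref{plateau} its expectation is at most $m(2s)+3\gamma$. By \eqref{strong}, both $\xi$ and $\xi'$ have mean square distance at most $6\gamma$ from $P_{2s}(U_1,y)$. Finally, the proximal map $P_s(U,\cdot)$ is $1$-Lipschitz, so $|\xi'-p_U(\hat U)|\le2|\tau Z|$. This proves \eqref{xi}.

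\medskip
\noindent{\sc Step 3} (Discretization).
For $x$ in the interior of $V$, let $\E_x$ denote expectation given $U=x$, and put
\[
\rho(x):=\E_xR+\E_xR'+T,\qquad \alpha_x:=\{a\in L:S_x(a)\le\rho(x)\}.
\]
Then $\E\rho(U)=3T$, and $\alpha_x$ is a finite set containing $0$. The gradient of $R$ with respect to $Z$ is $2\sqrt T(\pi_L(U_2)-\pi_L(U_1))$, and its mean square is at most $CT$. The Gaussian Poincar\'e inequality and Chebyshev's inequality give
\begin{equation}\label{outlier}
\P(\hat U\notin\alpha_U)\le\P(R-\E_UR>T)\le C/T\le C\gamma .
\end{equation}
For $a\in\alpha_x$, the inequality $S_{x+\tau Z}(a)\ge0$ implies $\sqrt T\ip Za\le d(F(x+\tau Z)-F(x))+\rho(x)$. The first term on the right has mean $\frac12\E_xR'$. Hence
\[
\E\max_{a\in\alpha_x}\ip Za\le2\rho(x)/\sqrt T .
\]
By (B), $\sum_k2^k\dist(a,\alpha_x^{(k)})^2\le C\rho(x)^2/T$ for all $a\in\alpha_x$. There are $N$ integers $k$ with $T\le2^k<2^NT$. So one of them, $k=k(x)$, satisfies
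\[
2^k\,\E_x\big[\dist(\hat U,\alpha_x^{(k)})^2\,\mathbf 1_{\{\hat U\in\alpha_x\}}\big]\le\frac{C\rho(x)^2}{NT}.
\]
Put $\beta_x:=\alpha_x^{(k)}\cup\{0\}$. On the event in \eqref{outlier} we use $\dist(\hat U,\beta_U)\le|\hat U|$ and $\E|\hat U|^4\le C$. With \eqref{gamma} we obtain
\begin{equation}\label{net}
\E\Big[2^{k(U)/2}\big(\E_U\dist(\hat U,\beta_U)^2\big)^{1/2}\Big]
\le\frac{C\,\E\rho(U)}{\sqrt{NT}}+C\sqrt{2^NT}\,\gamma^{1/4}\le C\sqrt{T/N}.
\end{equation}

For $a\in L$ let $q_x(a)$ be a minimizer of $J_s(x,2x-a;\cdot)$ over the finite set $p_x(\beta_x)$. Then, for all $a,a'\in L$,
\begin{equation}\label{qprop}
\ip{q_x(a)-q_x(a')}{a'-a}\ge0,\qquad |q_x(a)-p_x(a)|\le\dist(a,\beta_x).
\end{equation}
The first inequality is the sum of the two minimality conditions. For the second, let $a'\in\beta_x$, $p=p_x(a)$ and $p'=p_x(a')$. By \eqref{strong},
\begin{align*}
J_s(x,2x-a;p')-J_s(x,2x-a;p)
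&=J_s(x,2x-a';p')-J_s(x,2x-a';p)+\ip{a-a'}{p'-p}\\
&\le-\tfrac12|p-p'|^2+|a-a'|\,|p-p'|\le\tfrac12|a-a'|^2 .
\end{align*}
The same bound then holds with $q_x(a)$ in place of $p'$, and \eqref{strong} gives the claim.

All choices above are made from countable sets, so they can be made measurably in $x$. We extend the definitions to almost all $x\in\R^d$ by $\beta_{x+a'}:=\beta_x+a'$ and $q_{x+a'}(a+a'):=q_x(a)+a'$ for $a'\in L$. Since $p_x(a)$ obeys the same rule, \eqref{qprop} remains valid.

\medskip
\noindent{\sc Step 4} (Transportation).
Condition on $U=x$. The vector $q:=q_x(\hat U)$ is a function of $Z$ with at most $2^{2^k}+1$ values. By (A) there is a standard normal $Z'$, independent of $q$, with $\E_x|Z-Z'|^2\le C2^k$. The inequality $S_{x+\tau Z'}(\xi)\ge0$ reads
\[
\sqrt T\,\ip{Z'-Z}{\xi}\le d\,\big(F(x+\tau Z')-F(x+\tau Z)\big)+S_{U_1}(\xi).
\]
The two values of $F$ have the same mean, and $\E_x\ip{Z'}q=0$. Therefore
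\[
-\E_x\ip Zq=\E_x\ip{Z'-Z}{q}\le T^{-1/2}\,\E_xS_{U_1}(\xi)+C2^{k/2}\big(\E_x|q-\xi|^2\big)^{1/2}.
\]
By \eqref{qprop}, $|q-\xi|\le\dist(\hat U,\beta_x)+|p_x(\hat U)-\xi|$. Integrating over $x$ and using \eqref{xi}, \eqref{net} and \eqref{gamma}, we arrive at
\begin{equation}\label{corr}
-\E\ip Z{q_U(\hat U)}\le2\gamma\sqrt T+C\sqrt{T/N}+C\sqrt{2^NT\gamma}\le C\sqrt{T/N}.
\end{equation}

\medskip
\noindent{\sc Step 5} (Passage to the facets).
Let $\phi_\tau$ be the density of $\tau Z$. The field $q_x\circ\pi_L$ is bounded and constant on Voronoi cells. Gaussian integration by parts gives
\[
-\E\ip Z{q_x(\pi_L(x+\tau Z))}=\frac\tau2\sum_{a\in L}\sum_v\frac{\ip{q_x(a)-q_x(a+v)}{v}}{|v|}\int_{\Gamma_v}\phi_\tau(w+a-x)\,dw ,
\]
where $v$ runs through the facet vectors. All terms are nonnegative by \eqref{qprop}. Average over $x\in V$ and substitute $x-a$ for $x$. The sets $V-a$ tile $\R^d$, so \eqref{cone} and $\tau d=\sqrt T$ yield
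\[
-\E\ip Z{q_U(\hat U)}=\sqrt T\;\E\,\Theta,\qquad
\Theta:=\frac{\ip{q_{\tilde Y}(0)-q_{\tilde Y}(v)}{v}}{|v|^2}\ge0,\qquad \tilde Y:=Y+\tau Z .
\]
Thus \eqref{corr} says that $\E\,\Theta\le CN^{-1/2}$.

Next put $\omega(x):=\dist(0,\beta_x)+S_x(0)/s$, so that $\omega(x-a)=\dist(a,\beta_x)+S_x(a)/s$ for $a\in L$. The vector $U-\hat U=(U_1-\hat U)-\tau Z$ has the law of $U+\tau Z$. From \eqref{net}, $2^{k}\ge T$ and $S_U(\hat U)\le R$ we get
\[
\E\,\omega(U+\tau Z)\le CN^{-1/2}+\gamma .
\]
The total variation distance between the laws of $U+\tau Z$ and $\tilde Y$ is at most
\[
\frac{\E|Y-U|}{\tau}=\frac{\E|Y|}{(d+1)\tau}\le\frac C{\sqrt T}\le C\sqrt\gamma .
\]
By \eqref{sym}, $\tilde Y':=\tilde Y-v$ has the same law as $\tilde Y$. Consequently
\begin{equation}\label{small}
\E\min\big\{1,\ \Theta+\omega(\tilde Y)+\omega(\tilde Y')\big\}\le CN^{-1/2}.
\end{equation}

It remains to relate these quantities to the angle. Let $p:=p_{\tilde Y}(0)$ and $p':=p_{\tilde Y}(v)$. By minimality, $2\tilde Y-p$ and $2\tilde Y-v-p'$ are subgradients of the nonnegative function $S_{\tilde Y}/s$ at $p$ and at $p'$. Hence
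\[
\ip{2\tilde Y-p}{v-p}\le S_{\tilde Y}(v)/s,\qquad \ip{2\tilde Y-v-p'}{-p'}\le S_{\tilde Y}(0)/s .
\]
The two left hand sides add up to $|\tilde Y-p|^2+|\tilde Y-p'|^2-2\ip{\tilde Y}{\tilde Y'}-\ip{p-p'}{v}$. Together with \eqref{qprop} this gives
\[
-2\ip{\tilde Y}{\tilde Y'}\le\ip{p-p'}{v}+\frac{S_{\tilde Y}(0)+S_{\tilde Y}(v)}{s}
\le(1+|v|)^2\big(\Theta+\omega(\tilde Y)+\omega(\tilde Y')\big).
\]
So $\ip{\tilde Y}{\tilde Y'}^-$ is at most $(1+|v|)^2+|\tilde Y||\tilde Y'|$ times the minimum in \eqref{small}. The first factor has mean square at most $C$, and the Cauchy-Schwarz inequality gives $\E\ip{\tilde Y}{\tilde Y'}^-\le CN^{-1/4}$. Since $\E|\ip{\tilde Y}{\tilde Y'}-\ip Y{Y'}|\le C\sqrt\gamma$, the proof is complete. \hfill$\Box$

\bigskip
Proposition~\ref{pro:pos} and \eqref{obtuse} will determine the distance of most facets from the origin. The remaining facets may be much closer, and the next lemma serves to neutralize them. Let $B(r)$ be the centered Euclidean ball of radius $r$ in $\R^d$.

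\begin{Lem}\label{lem:ball}
For $t\in(0,1)$ and $\kappa\ge1$ there is $K=K(t,\kappa)$, independent of $d$, such that every lattice with $\Sigma\ge\kappa^{-1}I$ satisfies
\[
\vol\big(KV\cap B(\sqrt{td})\big)^{2/d}\ge(1-t)\vol\big(B(\sqrt{td})\big)^{2/d}.
\]
\end{Lem}

\noindent{\bf Proof.}
Let $\mathcal E$ be the ellipsoid from (D), with semi-axes $a_1\le\dots\le a_d$. Let $\Pi$ be the orthogonal projection onto the span of the first $m$ axes. The vector $\Pi U$ is log-concave with covariance at least $\kappa^{-1}I$. By (C), its support $\Pi V$ has $m$-dimensional volume at least $(c/\sqrt\kappa)^m$. On the other hand, $V$ is covered by $e^{Cm}$ translates of $(d/m)\mathcal E$, so this volume is at most $(Cd\,a_m/m^{3/2})^m$. Hence
\[
a_m\ge c\sqrt{d/\kappa}\,(m/d)^{3/2},\qquad 1\le m\le d .
\]
Let $B:=B(\sqrt{td})$ and $h\ge1$. The set $h\mathcal E\cap B$ contains the ellipsoid with semi-axes $\min(ha_m,\sqrt{td})$, and it is covered by $e^{Cd/h}$ translates of $h^2V$. By symmetry and the Brunn-Minkowski inequality, no translate of $h^2V$ meets $B$ in a larger volume than $h^2V$ does. Therefore
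\[
\frac1d\log\frac{\vol(h^2V\cap B)}{\vol(B)}\ge-\frac Ch-\int_0^1\log^+\frac{\sqrt\kappa}{c\,h\,x^{3/2}}\,dx .
\]
The right hand side does not depend on $d$ and tends to $0$ as $h\to\infty$. \hfill$\Box$

\begin{Pro}\label{pro:round}
Consider a sequence of lattices with dimensions $d\to\infty$ for which the condition numbers of $\Sigma$ are at most $\kappa$. If $\limsup\E\ip Y{Y'}/D\le0$, then $G\to1/(2\pi e)$.
\end{Pro}

\noindent{\bf Proof.}
Scale the lattices so that $D=d$. Then $\kappa^{-1}I\le\Sigma\le\kappa I$ and $\vol(V)^{2/d}=1/G$. The assumption and Proposition~\ref{pro:pos} give $\E|\ip Y{Y'}|=o(d)$. By (C), $\Var|U|^2\le C\kappa d^{3/2}$. Since $|Y|/|U|\to1$ in probability and $|v|^2=2|Y|^2-2\ip Y{Y'}$,
\begin{equation}\label{shell}
|Y|^2/d\to1\quad\text{and}\quad|v|^2/d\to2\quad\text{in probability.}
\end{equation}
Fix $t\in(0,1)$ and take $K$ from Lemma~\ref{lem:ball}. By \eqref{shell}, $f_d:=\P(|v|^2<2(1-t)d)\to0$.

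With $F\ge0$ from \eqref{defF}, consider the convex bodies
\[
V_s:=\{x\in(1+K)V:F(x)\le s\},\qquad s\ge0 .
\]
For $x\in V_s$ and every facet vector $v$ we have $\ip xv\le\frac12|v|^2(1+\min\{K,2s/|v|^2\})$. In view of \eqref{cone}, Minkowski's first inequality for mixed volumes reads
\[
\Big(\frac{\vol(V_s)}{\vol(V)}\Big)^{1/d}\le\E\,\frac{\max_{x\in V_s}\ip xv}{|v|^2/2}\le1+Kf_d+\frac{s}{(1-t)d}.
\]
Hence $\vol(V_s)\le\vol(V)\exp(dKf_d+s/(1-t))$. With $\mu:=(1-t)^{-2}$ it follows that
\begin{equation}\label{laplace}
\int_{(1+K)V}e^{-\mu F(x)}dx=\int_0^\infty\mu e^{-\mu s}\vol(V_s)\,ds\le t^{-1}\vol(V)\,e^{dKf_d}.
\end{equation}

Let $\eta$ be uniform on $KV\cap B(\sqrt{td})$ and independent of $U$. Then $U+\eta\in(1+K)V$. As $U+\eta$ is uniformly distributed modulo $L$, \eqref{defF} gives $\E F(U+\eta)=\frac12\E|\eta|^2\le td/2$. By the Gibbs inequality and \eqref{laplace}, the differential entropy of $U+\eta$ satisfies
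\[
\mathsf h(U+\eta)\le\frac{\mu td}2+\log\vol(V)+dKf_d+\log\frac1t .
\]
The entropy power inequality, Lemma~\ref{lem:ball} and Stirling's formula give
\[
e^{2\mathsf h(U+\eta)/d}\ge\vol(V)^{2/d}+(1-t)\,\big(2\pi e\,t-o(1)\big).
\]
Combining the two estimates and dividing by $\vol(V)^{2/d}$, we find
\[
\limsup\,2\pi e\,G\le\frac{e^{\mu t}-1}{t(1-t)} .
\]
The right hand side tends to $1$ as $t\to0$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
(b) There are $\delta'>0$ and $d_0$, depending only on $\varepsilon$ and $\kappa$, such that all lattices in question satisfy $\E\ip Y{Y'}\ge\delta'D$. Otherwise we would obtain a sequence contradicting Proposition~\ref{pro:round}. As $\dim\mathcal S\le d^2$, formula \eqref{trace} shows that $\mathcal H(A_i)\le-\delta'D/(2d)$ for some $i$. Take $A=\pm\sqrt d\,A_i$, with the sign chosen so that $\tr(A\Sigma)\le0$. By \eqref{taylor},
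\[
G(e^{tA/2}L)\le\Big(1-\frac{\delta'}4t^2+o(t^2)\Big)G(L)\quad\text{as }t\downarrow0 ,
\]
and the assertion holds with $\delta=\delta'/5$.

(a) A locally optimal lattice is white, and it admits no matrix $A$ as in (b). Apply (b) with $\kappa=1$. \hfill$\Box$

\section{A quantizer design and applications}

We return to the Gaussian vector $X$ of Theorem~\ref{thm:LP}. Its coordinates $\zeta_j:=\ip X{u_j}$ are independent and $\mathcal N(0,\lambda_j)$-distributed. A positive proportion of the coordinates to be quantized have variance of the same order as the error per coordinate, so a lattice has to be combined with a shrinkage of the coordinates. We use the filtered and dithered lattice quantizer of Zamir and Feder \cite{ZF2}, and we replace their entropy coding by a truncation.

\subsection{Lattice quantization of $\bigotimes_{j\ge1}\mathcal N(0,\lambda_j)$}

\noindent{\bf Quantizer Design.}

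\smallskip
\noindent{\em Require:} a white lattice $L_d\subset\R^d$, scaled so that $\Sigma(L_d)=\lambda_{d+1}I$, and a shift $z\in\R^d$.

\smallskip
\noindent{\em Weights and truncation:}
\[
w_j:=\Big(1-\frac{\lambda_{d+1}}{\lambda_j}\Big)^{1/2},\qquad r_d:=\sqrt d+d^{1/3},\qquad
\mathcal E_d:=\Big\{y\in\R^d:\sum_{j=1}^d\frac{y_j^2}{\lambda_j}\le r_d^2\Big\}.
\]
\noindent{\em Quantizer:}
\[
\alpha(d,z):=\{0\}\cup\Big\{\sum_{j=1}^dw_jy_ju_j:\ y\in(L_d+z)\cap\mathcal E_d\Big\}.
\]
\noindent{\em Dimension at level $n$:} given such a lattice for every $d\ge2$, put, for large $n$,
\[
\nu_d:=\Big(2\pi e\,G(L_d)\,\frac{r_d^2}{d}\Big)^{d/2}\prod_{j=1}^d\Big(\frac{\lambda_j}{\lambda_{d+1}}\Big)^{1/2},\qquad
d_n:=\max\{d\ge2:1+d\,\nu_d\le n\}.
\]

\begin{Thm}\label{thm:func}
Let $X$ be as in Theorem~\ref{thm:LP}. For every $d\ge2$ let $L_d\subset\R^d$ be an arbitrary locally optimal lattice, scaled as above. Let $z_n$ be uniformly distributed on the Voronoi cell of $L_{d_n}$, and put $\alpha_n:=\alpha(d_n,z_n)$. Then $d_n\sim2\log n/b$, and for every $\varepsilon>0$ the probability, with respect to $z_n$, that
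\[
\card(\alpha_n)\le n\quad\text{and}\quad e(X,\alpha_n)\le(1+\varepsilon)\,e_n(X)
\]
tends to $1$ as $n\to\infty$. In particular, suitable deterministic shifts give asymptotically optimal $n$-quantizers.
\end{Thm}

\noindent{\bf Proof.}
The lattices are white, and $2\pi e\,G(L_d)\to1$ by Theorem~\ref{thm:main}. Regular variation, Potter's bounds and dominated convergence give
\[
\frac1d\sum_{j=1}^d\log\frac{\lambda_j}{\lambda_{d+1}}\to\int_0^1\log(x^{-b})\,dx=b .
\]
Hence $\log\nu_d\sim bd/2$ and $d_n\sim2\log n/b$.

Write $d=d_n$ and $\theta=\lambda_{d+1}$, and let $V$ be the Voronoi cell of $L_d$. Then $\vol(V)=(\theta/G(L_d))^{d/2}$. Since $\vol(B(1))\le(2\pi e/d)^{d/2}$,
\[
\E\card\big((L_d+z_n)\cap\mathcal E_d\big)=\frac{\vol(\mathcal E_d)}{\vol(V)}\le\nu_d .
\]
So the event $\Omega_n:=\{\card(\alpha_n)\le n\}$ has probability at least $1-1/d$.

Take $z_n$ independent of $X$, and let $y$ be the point of $L_d+z_n$ nearest to $(w_j\zeta_j)_{j\le d}$. Then $y_j=w_j\zeta_j+\eta_j$, where $\eta$ is uniform on $V$ and independent of $X$. It follows that
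\[
\E(\zeta_j-w_jy_j)^2=(1-w_j^2)^2\lambda_j+w_j^2\theta=\theta ,
\]
and that $(y_j/\sqrt{\lambda_j})_{j\le d}$ is a centered log-concave vector with covariance $I$. By (C) its Poincar\'e constant is at most $C\sqrt d$. The exponential concentration implied by a Poincar\'e inequality gives $\P(y\notin\mathcal E_d)\le C\exp(-cd^{1/12})$. On this event we use the codeword $0$. Thus
\[
\E\,e(X,\alpha_n)^2\le d\theta+\sum_{j>d}\lambda_j+C\big(\E\|X\|^4\big)^{1/2}\exp(-cd^{1/12}).
\]
By Karamata's theorem the right hand side is equivalent to
\[
\frac b{b-1}\,d\,\varphi(d)\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\log n\;\varphi(\log n)\sim e_n(X)^2 .
\]
The random variable $\mathbf 1_{\Omega_n}\big(e(X,\alpha_n)^2/e_n(X)^2-1\big)$ is nonnegative, and its mean is at most $o(1)+1/d$. Markov's inequality completes the proof. \hfill$\Box$

\begin{Remark}\label{rem:block}
The proof uses only that the $L_d$ are white and that $G(L_d)\to1/(2\pi e)$. One may therefore work in blocks, as in \cite{LPW}. Take the product of $\lfloor d/l\rfloor$ copies of one locally optimal lattice in $\R^l$ and fewer than $l$ copies of $\Z$, all scaled to the same variance per coordinate. The product is white, and its normalized second moment is the geometric mean of those of the factors, weighted by dimension. So Theorem~\ref{thm:func} holds for every block length $l=l(d)\to\infty$ with $l=o(d)$.
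\end{Remark}

\subsection{Optimization and storage}

Apart from the eigensystem of $X$, the codebook $\alpha_n$ is determined by a generator matrix and a shift, that is, by $d_n^2+d_n=O((\log n)^2)$ real numbers. With blocks of length $l\le\sqrt{d_n}$, Remark~\ref{rem:block} reduces this to $O(\log n)$. Up to scale, the lattices do not depend on the process.

The only optimization in the design is that of $G$, for which a stochastic gradient method is described in \cite{APA}. Theorem~\ref{thm:main}(a) shows that, asymptotically, it does not matter which local minimum such a method reaches. Part (b) shows that the bad stationary points, among them the rectangular grid, are strictly unstable. We do not prove that a particular algorithm converges, and we give no bound on the number of steps.

\subsection{Application to Brownian motion and Riemann-Liouville processes}

For Brownian motion $W$ in $L^2([0,1],dt)$ we have $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$ and $u_j(t)=\sqrt2\sin(\pi(j-\frac12)t)$. Thus $b=2$ and $d=d_n\sim\log n$. Apart from $0$, the codewords are the functions
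\[
t\mapsto\sqrt2\sum_{j=1}^d\Big(1-\Big(\frac{2j-1}{2d+1}\Big)^2\Big)^{1/2}y_j\,\sin\big(\pi(j-\tfrac12)t\big),\qquad y\in(L_d+z_n)\cap\mathcal E_d .
\]
Up to a common shift, they are integer combinations of $d$ fixed functions, one for each column of the generator matrix. For every choice of the locally optimal lattices $L_d$, Theorem~\ref{thm:func} gives
\[
\log n\;e(W,\alpha_n)^2\to\frac2{\pi^2}\quad\text{in probability.}
\]

For $\varrho>0$, the Riemann-Liouville process $X^\varrho_t=\int_0^t(t-s)^{\varrho-1/2}dW_s$ on $[0,1]$ has eigenvalues $\lambda_j\sim\Gamma(\varrho+\frac12)^2(\pi j)^{-(2\varrho+1)}$ (see \cite{LPW}). The same lattices, placed in the Karhunen-Lo\`eve basis of $X^\varrho$ with $d_n\sim2\log n/(2\varrho+1)$, yield
\[
(\log n)^{2\varrho}\,e(X^\varrho,\alpha_n)^2\to
\Big(\varrho+\frac12\Big)^{2\varrho}\,\frac{2\varrho+1}{2\varrho}\,\frac{\Gamma(\varrho+\frac12)^2}{\pi^{2\varrho+1}}\quad\text{in probability.}
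\]
As in \cite{LPW}, an implementation requires that this basis be known or computed.

\end{document}
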